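# Backpropagation on Part of the Data: Tight Complexity of In-Place Hybrid Methods in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Addax (Li et al., 2024) saves memory by backpropagating on short sequences and using only forward passes on the long ones, which form a fraction $\alpha$ of the data. We determine how fast methods of this kind can find an $\epsilon$-stationary point, under that paper's smoothness and variance assumptions. Our methods take in-place SGD steps of size in $[0,1/L]$ on the short data and observe two-point loss differences on fresh minibatches of size $K^0$ from both parts. They may add arbitrary vectors to the $d$ parameters, and they keep at most $cd$ bits of other state. Suppose that $d$ is polynomially large, that $\epsilon$ is below the bias and noise levels, and that the SGD batch is no larger than $K^0$. Then the optimal number of iterations is

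$$\Theta\left(\frac{dL\Delta}{\epsilon^2}\min\left\{\frac{\sigma^2}{K^0\epsilon^2},\ \frac{\alpha^2\sigma^2}{K^0\epsilon^2}+\frac{\sqrt\alpha\,\sigma}{\epsilon}\right\}\right).$$

Thus the $\alpha^2d/K^0$ term stated for Addax cannot be improved in this class, and there is a further $\epsilon^{-3}$ term that does not shrink with the batch size. Constant-step Addax misses its stated rate even on quadratics. Sweeping through an orthonormal basis, instead of drawing independent directions, attains the optimum.

## 1 Introduction

Memory often determines which language models can be fine-tuned. In-place SGD (Lv et al., 2023) discards each layer's gradient once it has been applied, but it still stores activations. MeZO (Malladi et al., 2023) avoids backpropagation altogether, at the price of a worst-case slowdown by the dimension $d$.

Addax (Li et al., 2024) combines the two by sequence length. For this partitioned scheme, Li et al. state a rate whose leading terms correspond to

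$$T=O\left(\frac{L\Delta\sigma^2}{\epsilon^4}\left(\frac1{K^1}+\frac{\alpha^2d}{K^0}\right)\right)\tag{1}$$

iterations, where $K^0$ and $K^1$ are the zeroth- and first-order batch sizes. There is reason to hope for more. The long sequences contribute only $\alpha L$ to the curvature, which suggests $\alpha^3$ in place of $\alpha^2$. Methods that store an estimate of the missing gradient do exploit its low curvature (Chayti et al., 2026), but the estimate is as large as the model. This raises the following question.

> **Question:** If a fraction $\alpha$ of the data admits only forward passes, how much can backpropagation on the rest help a method that has no model-sized buffer?

We answer it up to constants for the class of methods defined in Section 2.2. Our contributions are these.

1. **A lower bound.** In high dimension and at small $\epsilon$, with $K^1\le K^0$, every such method with at most $cd$ bits of state needs the number of iterations given in the abstract (Theorem 3.1). Directions, step sizes in $[0,1/L]$ and corrections may all be chosen adaptively.
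2. **A matching algorithm.** Orthogonal sweeps attain this bound using only a seed and an iteration counter (Theorem 3.2).
3. **A correction.** Constant-step Addax with Gaussian directions needs $\Omega(d\alpha\sigma^2L\Delta/\epsilon^4)$ iterations to make its average squared gradient norm at most $\epsilon^2<L\Delta/4$, whatever its batch sizes (Proposition 3.3). So (1) does not hold for it.

Prior work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Notations and Preliminaries

### 2.1 Notations

The data distribution is $\mathcal D=\alpha\mathcal D^0+(1-\alpha)\mathcal D^1$ with $\alpha\in(0,1/2]$. Here $\mathcal D^0$ holds the long sequences and $\mathcal D^1$ the short ones. We minimize

$$\mathcal L(\theta)=\mathbb E_{x\sim\mathcal D}\,\ell(\theta;x)=\alpha\mathcal L^0(\theta)+(1-\alpha)\mathcal L^1(\theta)$$

over $\mathbb R^d$, starting from $\theta_0=0$. We write $\mathcal L(\theta;\mathcal B)$ for a minibatch average.

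An *instance* has $L$-smooth sample losses, gradient variance at most $\sigma^2$ under each of $\mathcal D,\mathcal D^0,\mathcal D^1$, and initial gap at most $\Delta$ (Appendix B.1). The letters $c$ and $C$ denote positive universal constants.

### 2.2 In-Place Hybrid Methods

An *in-place hybrid method with $S$ bits* holds the parameters $\theta_t$ and a memory $m_t\in\{0,1\}^S$. It has unlimited computation, and free access to $t$ and to a read-only random seed. Iteration $t$ has three steps.

1. From $m_t$, it chooses a unit vector $z_t$ and a radius $\mu_t>0$. For $i=0,1$ it observes the *probe*
$$o_t^i=\frac{\mathcal L(\theta_t+\mu_tz_t;\mathcal B_t^i)-\mathcal L(\theta_t-\mu_tz_t;\mathcal B_t^i)}{2\mu_t},$$
where $\mathcal B_t^i$ consists of $K^0$ fresh samples from $\mathcal D^i$.
2. From $(m_t,o_t^0,o_t^1)$, it chooses $\eta_t\in[0,1/L]$, any vector $a_t\in\mathbb R^d$, and $m_{t+1}$.
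3. With $K^1$ fresh samples $\mathcal B_t$ from $\mathcal D^1$, it sets $\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(\theta_t;\mathcal B_t)+a_t$.

The output is one of the iterates. Addax takes $a_t\propto -o_t^0z_t$. MeZO with stratified batches takes $\eta_t=0$ and $a_t\propto-(\alpha o_t^0+(1-\alpha)o_t^1)z_t$.

### 2.3 Major Observations

Three informal observations explain the rate.

**A larger batch does not average out a shared direction.** At a stationary point of $\mathcal L$, the short-data gradient can have norm of order $\sqrt\alpha\,\sigma$. The zeroth-order updates must cancel this drift. Doing so with one Gaussian direction adds variance of order $d\alpha\sigma^2$, even with infinite batches.

**Cancelling the drift takes order $d$ probes.** Meanwhile the SGD steps displace the parameters. If their step sizes sum to $\gamma$, the resulting gradient error is about $L\gamma\sqrt\alpha\,\sigma$. Keeping this below $\epsilon$ produces the $\epsilon^{-3}$ term.

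**A small memory must measure the drift repeatedly.** One estimate of accuracy $\epsilon$ costs $d\alpha^2\sigma^2/(K^0\epsilon^2)$ probes. Without room to store it, the method pays this cost $L\Delta/\epsilon^2$ times, even if the drift never changes.

## 3 Optimal In-Place Hybrid Optimization

### 3.1 Algorithm Overview

Write $\mathcal L=f+h$, where $f$ is handled by backpropagation and $h$ by probes. We use either the *hybrid split* $f=(1-\alpha)\mathcal L^1$, $h=\alpha\mathcal L^0$, or the *forward-only split* $f=0$, $h=\mathcal L$.

> **Algorithm 1: Orthogonal sweeps**
>
> **Input:** step size $\gamma$, radius $\mu$, number of sweeps.
>
> For each sweep, let $z_0,\dots,z_{d-1}$ be a uniformly random ordering of a fixed orthonormal basis. For $k=0,\dots,d-1$:
> 1. Draw fresh minibatch estimates $f_k$ and $h_k$ of $f$ and $h$.
> 2. Set $o=\big(h_k(\theta+\mu z_k)-h_k(\theta-\mu z_k)\big)/(2\mu)$.
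> 3. Set $\theta\leftarrow\theta-(\gamma/d)\nabla f_k(\theta)-\gamma\,o\,z_k$.
>
> **Output:** the iterate at the start of a uniformly random sweep.

With the hybrid split, this is the Addax update with learning rate $\gamma/d$ and directions $\sqrt d\,z_k$. The orderings and the stopping sweep come from the seed, so $S=0$.

### 3.2 Theoretical Analysis

Define

$$T_\star=\frac{dL\Delta}{\epsilon^2}\min\left\{\frac{\sigma^2}{K^0\epsilon^2},\ \frac{\alpha^2\sigma^2}{K^0\epsilon^2}+\frac{\sqrt\alpha\,\sigma}{\epsilon}\right\}.$$

**Theorem 3.1 (Lower bound).** *There are universal constants $c,C>0$ with the following property. Suppose that*

$$K^1\le K^0,\qquad \epsilon^2\le c\min\Big\{L\Delta,\ \alpha\sigma^2,\ \frac{\sigma^2}{K^0}\Big\},\qquad \frac d{\log d}\ge C\Big(\frac{L^2\Delta^2}{\epsilon^4}+\frac{\sigma^2}{\epsilon^2}\Big).\tag{2}$$

*For every in-place hybrid method with $S\le cd$ bits, there is an instance on which, with probability at least $1/2$, $\|\nabla\mathcal L(\theta_t)\|>2\epsilon$ for all $t\le cT_\star$.*

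**Theorem 3.2 (Upper bound).** *Let $\epsilon^2\le L\Delta$. On every instance, Algorithm 1 with the hybrid split and suitable parameters achieves $\mathbb E\|\nabla\mathcal L(\theta_{\rm out})\|^2\le\epsilon^2$ within*

$$O\left(\frac{L\Delta}{\epsilon^2}\left(d+\frac{\sigma^2}{K^1\epsilon^2}+\frac{d\alpha^2\sigma^2}{K^0\epsilon^2}+\frac{d\sqrt\alpha\,\sigma}{\epsilon}\right)\right)$$

*iterations. With the forward-only split it takes $O\big(\frac{dL\Delta}{\epsilon^2}(1+\frac{\sigma^2}{K^0\epsilon^2})\big)$ iterations. Under (2), the smaller of these bounds is $O(T_\star)$.*

*Remark 1.* Under (2), the complexity has three regimes.

| Probe batch size | Optimal order of iterations | Interpretation |
|---|---|---|
| $K^0\le\alpha^{3/2}\sigma/\epsilon$ | $d\alpha^2\sigma^2L\Delta/(K^0\epsilon^4)$ | Rate (1) is optimal |
| $\alpha^{3/2}\sigma/\epsilon\le K^0\le\alpha^{-1/2}\sigma/\epsilon$ | $d\sqrt\alpha\,\sigma L\Delta/\epsilon^3$ | Larger batches do not help |
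| $K^0\ge\alpha^{-1/2}\sigma/\epsilon$ | $d\sigma^2L\Delta/(K^0\epsilon^4)$ | Backpropagation does not help |

**Proposition 3.3 (Addax itself).** *Let $d\ge2$. Run partitioned Addax for $T$ steps with Gaussian directions, mixing weight $\alpha$, a constant learning rate $\eta\in(0,1/L]$, and any batch sizes and perturbation scale. On some quadratic instance,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\ge\min\left\{\frac{L\Delta}4,\ \frac1{10}\sqrt{\frac{d\alpha\sigma^2L\Delta}{T}}\right\}.$$

*Remark 2.* The bound in Theorem G.10 of Li et al. becomes $O(1/T)$ as the batches grow and the perturbation scale shrinks. Proposition 3.3 rules this out. Their variance bound, Lemma G.6, omits the randomness of the direction shared by the minibatch.

### 3.3 Further Discussion of the Hypotheses

**The condition $\epsilon^2\lesssim\alpha\sigma^2$ is necessary.** The variance assumption gives $\|\nabla\mathcal L^1-\nabla\mathcal L\|^2\le\alpha\sigma^2/(1-\alpha)$. For $\epsilon^2\ge4\alpha\sigma^2$, SGD on the short data alone therefore has dimension-free complexity (Ajalloeian and Stich, 2020).

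**Our instances are easy with slightly more memory.** Their drift is a constant vector $b$, and $\alpha(o_t^0-o_t^1)$ is an unbiased measurement of $\langle b,z_t\rangle$. A method with $O(d\log(\sigma/\epsilon))$ bits can estimate $b$ once, store it, and run corrected SGD. Then $d$ no longer multiplies $L\Delta/\epsilon^2$.

## 4 Conclusion and Limitations

Under (2), the optimal complexity of in-place hybrid methods with at most $cd$ bits is $\Theta(T_\star)$. Backpropagation on the short data saves a factor of order at most $\alpha^{-2}$, and this saving disappears as the probe batches grow.

**Limitations:** The lower bound does not cover negative or very long SGD steps, weight decay, preconditioning, sample reuse, or methods that inspect the parameters or gradients directly. Its instances use continuous data distributions and Hessians of high effective rank. It therefore does not conflict with low-rank analyses or with the experiments of Li et al.

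**Future works:** The most natural extension is to allow more than two loss evaluations per minibatch, which permits variance reduction.

## Appendix A. Discussion on Related Works

**Hybrid oracles.** Beznosikov et al. (2020) combine gradients of one convex component with values of another. VAMO (Chen and Ma, 2025) stores a zeroth-order snapshot gradient. The closest algorithmic work is PISO (Chayti et al., 2026), which tracks the unavailable part of the gradient in a $d$-dimensional vector. The second-moment calculation behind Proposition 3.3 is standard and appears there and in Malladi et al. (2023).

**Orthogonal directions and shuffling.** Kozak et al. (2023) study orthogonal zeroth-order directions. Comparing a sweep with one gradient step is the usual approach to random reshuffling, where $\epsilon^{-3}$ terms also arise (Mishchenko et al., 2020). Algorithm 1 combines these ideas.

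**Lower bounds.** Purely zeroth-order lower bounds include Duchi et al. (2015) and, for nonconvex problems, Zhang et al. (2026) and Xia and Yuan (2026). Placing such an instance on $\mathcal D^0$ alone does not give our result. The function $\alpha\mathcal L^0$ is $\alpha L$-smooth, so the method of Ghadimi and Lan (2013) already has $\alpha^3$ in its leading term.

Drori and Shamir (2020) prove lower bounds specific to SGD. Steinhardt and Duchi (2015) and Marsden et al. (2022) prove memory lower bounds for regression and convex optimization.

Our randomly rotated chain follows Carmon et al. (2020) and Arjevani et al. (2023). Our tracking inequality is the Widrow–Hoff potential argument (Cesa-Bianchi et al., 1996). The main new step is Lemma B.8, which uses that inequality to limit what probes reveal. This includes anything the method has tried to store in the parameters themselves.

## Appendix B. Theoretical Results and Proofs

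### B.1 List of Assumptions

**Assumption B.1.** Each $\nabla\ell(\cdot\,;x)$ is $L$-Lipschitz, and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

**Assumption B.2.** For every $\theta$ and under each of $\mathcal D,\mathcal D^0,\mathcal D^1$, the gradient $\nabla\ell(\theta;x)$ is unbiased for the corresponding loss and has variance at most $\sigma^2$.

### B.2 Useful Lemmas

**Lemma B.3 (Standard concentration).** *If $v$ is uniform on the unit sphere of $\mathbb R^n$, then $\Pr(|\langle v,w\rangle|>\delta\|w\|)\le2e^{-n\delta^2/2}$ for every fixed $w$. Also, $\Pr(\chi_n^2\ge2n)$ and $\Pr(\chi_n^2\le n/2)$ are each at most $e^{-n/16}$.*

**Lemma B.4 (Gaussian change of measure).** *Let $g$ be a finite sequence of independent standard Gaussians, independent of a $\sigma$-field $\mathcal F$. Let each $s_i$ be determined by $\mathcal F,g_1,\dots,g_{i-1}$, and suppose $\|s\|^2\le B$. For every $\mathcal F$-measurable $Z$ and every measurable set $\mathcal E$,*

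$$\Pr\big((Z,g+s)\in\mathcal E\big)\le e^{B/2}\Pr\big((Z,g)\in\mathcal E\big)^{1/2}.$$

*Proof:* Under the density $M=\exp(-\langle s,g\rangle-\|s\|^2/2)$, the sequence $g+s$ is standard Gaussian and independent of $\mathcal F$. Also $\mathbb EM^{-1}\le e^B$. Apply Cauchy–Schwarz to $(\mathbf 1_{\mathcal E}M^{1/2})\cdot M^{-1/2}$. ∎

### B.3 Analysis of Addax on Quadratics

*Proof of Proposition 3.3:* Let $\mathcal L=\frac\kappa2\|\theta-\theta_\star\|^2$ with $\kappa\le L/2$ and $\mathcal L(0)=\Delta$. Take $b\perp\theta_\star$ with $\|b\|^2=\alpha\sigma^2/2$. Give every long sample the loss $\mathcal L+\langle b,\theta\rangle/\alpha$, and every short sample the loss $\mathcal L-\langle b,\theta\rangle/(1-\alpha)$. The variance under $\mathcal D$ is $\|b\|^2/(\alpha(1-\alpha))\le\sigma^2$.

Central differences are exact on quadratics, so the update direction is

$$(1-\alpha)\nabla\mathcal L-b+zz^\top(\alpha\nabla\mathcal L+b).$$

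It has mean $\nabla\mathcal L$ and variance $(d+1)\|\alpha\nabla\mathcal L+b\|^2$. Since $\mathbb E\nabla\mathcal L(\theta_t)\perp b$, the expected variance is at least $\Lambda=d\alpha\sigma^2/2$. Hence

$$\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\ge2\kappa\Delta(1-\eta\kappa)^{2t}+\frac{\eta\kappa\Lambda}2\big(1-(1-\eta\kappa)^{2t}\big).$$

If $\eta LT\le1$, the choice $\kappa=L/2$ makes the first term at least $L\Delta/4$.

Otherwise, $\kappa=1/(2\eta T)$ makes the first term at least $\Delta/(4\eta T)$, while $\kappa=L/2$ makes the average of the second term at least $\eta L\Lambda/(4e)$. The larger of these is at least their geometric mean, which gives the claim. ∎

### B.4 Convergence Analysis of Orthogonal Sweeps

**Theorem B.5.** *Let $f_k$ and $h_k$ be independent $L$-smooth estimates of $f$ and $h$, identically distributed over $k$, with unbiased gradients of variance at most $v_1$ and $v_0$. Suppose $\|\nabla f\|,\|\nabla h\|\le\|\nabla\mathcal L\|+G$ everywhere, and put $v=v_0+v_1/d$. With*

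$$\gamma=\frac cL\min\Big\{1,\frac{\epsilon^2}v,\frac\epsilon G\Big\},\qquad\mu=\frac{\epsilon}{10L\sqrt d},$$

*Algorithm 1 achieves $\mathbb E\|\nabla\mathcal L(\theta_{\rm out})\|^2\le\epsilon^2$ in $\lceil8\Delta/(\gamma\epsilon^2)\rceil$ sweeps.*

*Proof:* Consider one sweep $\theta_0,\dots,\theta_d$ and condition on $\theta_0$. Write $\|\cdot\|_*$ for the root mean square norm. Set

$$M=\|\nabla\mathcal L(\theta_0)\|+G+\sqrt v+\epsilon,\qquad D=\max_k\|\theta_k-\theta_0\|_*,\qquad M'=2M+LD,$$

$$q_k=\sqrt d\,\big\|\langle\nabla h_k(\theta_k)-\nabla h_k(\theta_0),z_k\rangle\big\|_*.$$

Each probe is within $L\mu/2$ of the directional derivative. Compare every gradient with the same sample's gradient at $\theta_0$, and use the orthogonality of the $z_k$. For $i\le j$ this gives

$$\|\theta_j-\theta_i\|_*\le\gamma\sqrt{\tfrac{j-i}d}\,M'+\gamma\Big(\tfrac1d\sum_{i\le k<j}q_k^2\Big)^{1/2}.\tag{3}$$

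Next we bound $q_j$ by splitting its gradient difference at $\theta_i$. Given the history before step $i$, the pair $(h_j,z_j)$ has the same law as $(h_i,z_i)$. Given the history before step $j$, the vector $z_j$ is uniform among $d-j$ orthonormal vectors. So whenever $j-i\le d-j$,

$$q_j\le q_i+L\sqrt{\tfrac d{d-j}}\,\|\theta_j-\theta_i\|_*\le q_i+\gamma L\Big(M'+\max_{k\le j}q_k\Big).$$

Let $Q_l=\max\{q_j:d-j\ge2^{-l}d\}$, so that $Q_0=0$. Taking $i=\max\{0,2j-d\}$ yields $Q_l\le Q_{l-1}+\gamma L(M'+Q_l)$. For $\gamma L\le1/10$, it follows that

$$Q_l\le M'\big((1-\gamma L)^{-l}-1\big)\le l(10/9)^l\gamma LM'.$$

At most $2^{1-l}d$ indices first appear at level $l$. Therefore $\frac1d\sum_kq_k^2\le C(\gamma LM')^2$. For small $c$, (3) now gives $D\le C\gamma M$ and $M'\le3M$.

We can thus write $\theta_d=\theta_0-\gamma(\nabla\mathcal L(\theta_0)+n+e)$. Here $n$ is the sampling noise at $\theta_0$, so $\mathbb En=0$ and $\mathbb E\|n\|^2\le v$, while $\|e\|_*\le C\gamma LM+\epsilon/20$. By smoothness,

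$$\mathbb E\mathcal L(\theta_d)\le\mathcal L(\theta_0)-\tfrac\gamma2\|\nabla\mathcal L(\theta_0)\|^2+\tfrac\gamma2\|e\|_*^2+\tfrac32\gamma^2L\big(\|\nabla\mathcal L(\theta_0)\|^2+v+\|e\|_*^2\big).$$

Our choice of $\gamma$ gives $(\gamma LM)^2\le4c^2(\|\nabla\mathcal L(\theta_0)\|^2+3\epsilon^2)$. For small $c$, the right side is therefore at most

$$\mathcal L(\theta_0)-\tfrac\gamma4\|\nabla\mathcal L(\theta_0)\|^2+\tfrac\gamma8\epsilon^2.$$

Summing over sweeps completes the proof. ∎

*Proof of Theorem 3.2:* Assumption B.2 implies $\alpha\|\nabla\mathcal L^0-\nabla\mathcal L\|^2\le\sigma^2$. For the hybrid split, apply Theorem B.5 with $G=\sqrt\alpha\,\sigma$, $v_0=\alpha^2\sigma^2/K^0$ and $v_1=\sigma^2/K^1$. For the forward-only split, take $G=v_1=0$ and $v_0=\sigma^2/K^0$. Under (2), we have $\sigma^2/\epsilon^2\le d$, and both $\sqrt\alpha\,\sigma/\epsilon$ and $\sigma^2/(K^0\epsilon^2)$ are at least one. This gives $O(T_\star)$. ∎

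### B.5 The Hard Instance

The instance has $N$ gates, which must be visited in order. Consecutive gates require opposite signs along a hidden direction $u$, and the force that produces these signs acts only near the gates.

Let $u,v_1,\dots,v_N$ be a uniformly random orthonormal frame. Let $V=\operatorname{span}(v_1,\dots,v_N)$, and let $P$ and $Q$ be the projections onto $V$ and $V^\perp$. Put $p_k=\langle v_k,\theta\rangle$ and $x_k=(-1)^k\langle u,\theta\rangle$. Define the convex sets

$$\mathcal C_1=\{0\},\qquad\mathcal C_k=\Big\{\sum_{j<k}s_jv_j:\ s_j\in[0,2],\ s_{k-1}=2\Big\}\quad(2\le k\le N+1).$$

Their pairwise distances are at least $2$.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(s)=\min\{2\max(s,0),2\}$. For a small constant $\lambda$ and $\delta=\lambda^2/(40N)$, let

$$g_k(\theta)=\big(1-\psi(\operatorname{dist}(\theta,\mathcal C_k))\big)\Big[\lambda\sin x_k+\lambda^2(1+p_k)\psi(x_k/\lambda)\Big],$$

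$$F(\theta)=\tfrac12\|\theta\|^2-\sum_{k=1}^N\varphi\Big(p_k-\delta\sqrt{1+\|\theta\|^2}\Big)-\sum_{k=1}^Ng_k(\theta).$$

**Lemma B.6.** *For a suitable universal $\lambda$, the following hold.*

*(a) $F$ is $L_0$-smooth for a universal $L_0\ge2$, and $F(0)-\inf F\le3N$.*

*(b) $F(\theta)=\frac12\|\theta\|^2-\Phi(P\theta,\langle u,\theta\rangle,\rho)$, where $\rho=\sqrt{1+\|Q\theta\|^2}$. The function $\Phi(p,x,\rho)$ on $V\times\mathbb R\times[1,\infty)$ does not depend on $u$, has a $C$-Lipschitz gradient, and satisfies $|\Phi_x|,|\Phi_\rho|\le1/2$. Outside $\{\rho<2,\ \|p\|\le2\sqrt N+1/2\}$, we have $\Phi_x=0$ and $\nabla\Phi$ is independent of $x$.*

*(c) If $\|\nabla F(\theta)\|\le\lambda^2/4$, then $\operatorname{dist}(\theta,\mathcal C_{N+1})\le1/8$.*

*Proof:* The identities $\operatorname{dist}(\theta,\mathcal C_k)^2=\operatorname{dist}(P\theta,\mathcal C_k)^2+\rho^2-1$ and $1+\|\theta\|^2=\|P\theta\|^2+\rho^2$ define $\Phi$.

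The cutoff in $g_k$ is a smooth function of the squared distance, and the squared distance has a Lipschitz gradient. On the support of $g_k$ we have $|p_k|\le1/2$. So, in either set of variables, $\nabla g_k$ has norm at most $C_0\lambda$ and is $C_0$-Lipschitz, for some $C_0\ge1$ independent of $\lambda\le1$. The supports of the $g_k$ are disjoint. Fix $\lambda=1/(16C_0)$.

The sum of the $\varphi$ terms has Hessian norm at most $2(1+\delta\sqrt N)^2+2\delta N$ almost everywhere. Its $\rho$-derivative is at most $2\delta N$ in magnitude. Finally, $F(0)=0$ and $F\ge\sum_k(p_k^2/2-2|p_k|)-1\ge-3N$. This proves (a) and (b).

For (c), let $F_0=\frac12\|\theta\|^2-\sum_k\varphi(p_k)$. Since $|s-\varphi'(s)|=\operatorname{dist}(s,\{0,2\})$, the norm $\|\nabla F_0(\theta)\|$ is the distance from $\theta$ to the nearest vertex $\sum_ks_kv_k$ with $s\in\{0,2\}^N$.

If $\|\nabla F(\theta)\|\le\lambda^2/4$, then $\|\theta\|\le3\sqrt N$. Setting $\delta$ to zero therefore changes the gradient by at most $10\delta N=\lambda^2/4$, so

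$$\Big\|\nabla F_0(\theta)-\sum_k\nabla g_k(\theta)\Big\|\le\lambda^2/2.\tag{4}$$

Hence $\theta$ is within $1/8$ of a vertex. Every vertex lies in some $\mathcal C_k$.

Suppose $k\le N$. Then the cutoff of $g_k$ equals one near $\theta$. The component of (4) along $(-1)^ku$ gives $x_k\ge\lambda\cos(1/8)-\lambda^2/2\ge\lambda/2$. The component along $v_k$ is then $-|p_k|-\lambda^2$, which contradicts (4). ∎

**Scaling and data.** Rescale parameters and losses so that $L=L_0$ and $2\epsilon=\lambda^2/4$. This preserves $L\Delta/\epsilon^2$ and $\sigma/\epsilon$, and it makes $\eta_t\le1/2$. Set

$$N=\lfloor\Delta/3\rfloor,\qquad\nu^2=\sigma^2/(2K^0),\qquad G^2=\alpha\sigma^2/8.$$

By (2), we may assume that $N$, $\nu$, $G$ and $d/((N^2+\sigma^2)\log d)$ exceed any given constant.

Draw $b\sim\mathcal N(0,G^2I/d)$ independently of the frame. Each sample carries a vector $\xi\sim\mathcal N(0,\sigma^2I/(2d))$, and a sample from $\mathcal D^i$ has loss

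$$F(\theta)+\langle\kappa_ib+\xi,\theta\rangle,\qquad\kappa_0=(1-\alpha)/\alpha,\quad\kappa_1=-1.$$

Then $\mathcal L=F$. The variance under $\mathcal D$ is $\sigma^2/2+\|b\|^2(1-\alpha)/\alpha$, so this is a valid instance whenever $\|b\|\le2G$. The method evolves by

$$\theta_{t+1}=\theta_t-\eta_t(\nabla F(\theta_t)-b+\xi_t)+a_t,\qquad o_t^i=\operatorname*{avg}_{|s|\le\mu_t}\langle\nabla F(\theta_t+sz_t)+\kappa_ib,z_t\rangle+\zeta_t^i.$$

All coordinates of $\xi_t$ and $\zeta_t$ are independent centered Gaussians. Their variances are at least $\nu^2/d$, because $K^1\le K^0$.

Before each iteration, insert three iterations that ignore their probes, use $\eta=0$, and move to $\theta+\mu z$, to $\theta-\mu z$, and back. This multiplies time by four. Every probe that is used now evaluates the loss only at earlier iterates. It suffices to consider times $t\le d^3$.

Let $\tau_k$ be the first time the iterate lies in the *gate*

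$$\mathcal G_k=\{\theta:\operatorname{dist}(\theta,\mathcal C_k)\le1/2,\ x_k\ge\lambda/4\}.$$

**Lemma B.7.** *With probability at least $0.9$, if $\|\nabla F(\theta_t)\|\le\lambda^2/4$ for some $t\le d^3$, then $\tau_1<\dots<\tau_N<t$.*

*Proof:* Fix $k\le N$. Form $F^{(k)}$ by deleting the $\varphi$ terms of index at least $k$, all $g_j$ with $j>k$, and the $\lambda^2$ term of $g_k$. This function depends only on $u,v_1,\dots,v_{k-1}$.

Let $Q_k$ project onto the orthogonal complement of $v_1,\dots,v_{k-1}$. Call $\theta$ *$k$-generic* if $|p_j|\le\delta\|Q_k\theta\|$ for all $j\ge k$.

A $k$-generic point is farther than $1/2$ from every $\mathcal C_j$ with $j>k$. Otherwise $\|Q_k\theta\|^2\le1/4+N\delta^2\|Q_k\theta\|^2$, so $\|Q_k\theta\|\le1$ and $p_{j-1}\le\delta$, whereas $p_{j-1}\ge3/2$. Hence $F=F^{(k)}$ near every $k$-generic point outside $\mathcal G_k$.

Run the method on each $F^{(k)}$ with the same randomness. By Lemma B.3, all iterates of the $k$-th run up to time $d^3$ are $k$-generic, for every $k$, except with probability

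$$2N^2(d^3+1)e^{-\delta^2(d-N)/2}\le0.1.$$

On this event, the true run agrees with the $k$-th run through time $\min\{\tau_k,d^3\}$. Until then it stays farther than $1/2$ from $\mathcal C_{k+1}$. Now apply Lemma B.6(c). ∎

### B.6 What a Small Memory Can Learn Between Gates

Condition on $v_1,\dots,v_N$. Call a time $t$ *calm* if $\|Q\theta_t\|\le7$ and $\|P\theta_t\|\le3\sqrt N$.

For $\Gamma\in[0,G]$, split $b=b_0+b_1$ into independent Gaussians with $b_1\sim\mathcal N(0,\Gamma^2Q/d)$. For a small constant $\beta$, we consider three choices of $\Gamma$ and of a horizon $n$:

- **(A)** $\Gamma=0$ and $n=\lfloor\beta^3d\nu^2\rfloor$.
- **(B)** $\Gamma=40/\lambda$ and $n=\lfloor\beta^3d\alpha^2\nu^2\rfloor$, used only if $\beta^3\alpha^2\nu^2\ge1$.
- **(C)** $\Gamma=G$ and $n=\lfloor d/8\rfloor$.

**Lemma B.8.** *There is a universal $\beta>0$ with the following property. Fix one of these cases, a time $r$, and a set $J$ of at most $\beta\nu^2$ times. Except with probability $e^{-\beta d/2}$, if $r$ is calm, then every $t\in[r,r+n]$ has a decomposition*

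$$Q\theta_t=y_t+W_tb_1+\pi_tQ\theta_r+X_tu$$

*with $\pi_t\in[0,1]$, $|X_t|\le1$, $W_t\ge\frac12\min\{1,\sum_{j=r}^{t-1}\eta_j\}$, and*

$$|\langle u,y_t\rangle|\le\tfrac\lambda{16}\|y_t\|,\qquad\|y_t+W_tb_1\|\ge W_t\Gamma/2.\tag{5}$$

*In case (A), if $\|Q\theta_r\|\le1$, then also $|X_t|\le\frac12\sum_j\eta_j$, where the sum is over calm $j\in[r,t)\setminus J$.*

*Proof:* We construct a simulator that, when fed pure Gaussian noise, is very unlikely to find $u$ or $b_1$. We then show that a small shift of this noise makes it reproduce the true run.

We work on the event that $r$ is calm and $\|b_1\|\le2\Gamma$. The second condition fails with probability at most $e^{-cd}$. Put $w=Q\theta_r$, and call $u,w,b_1$ the *hidden vectors*. The constants $c$ and $C$ in this proof do not depend on $\beta$.

**Step 1: The simulator.** It knows the method, the seed, $r$, $J$, $b_0$ and $v_1,\dots,v_N$. It receives one message, containing:

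- the memory $m_r$;
- a rounding $P\theta_r-\iota$, where $\iota\in V$ and $\|\iota\|\le1/d$;
- all inner products among the hidden vectors, rounded to within $1/d$;
- a bound $B_w$ on $\|w\|$, equal to $1$ if $\|w\|\le1$ and to $7$ otherwise.

There are at most $2^Sd^{CN}\le e^{\beta d}$ possible messages.

Let $h=(u,w,b_1/\alpha)$ in case (B), and $h=(u,w)$ otherwise. It lies in a known product $\mathcal H$ of centered balls in $V^\perp$, with radii $1$, $B_w$ and, in case (B), $2\Gamma/\alpha$. For small $\beta$ and large $\nu$, all three cases satisfy

$$d/9\le n\le\beta^2d\nu^2/\|h\|^2.\tag{6}$$

The simulator maintains the method's memory, an estimate $\hat h_t\in\mathcal H$, a vector $A_t$ and scalars $W_t,\pi_t,X_t$. These are meant to represent

$$\theta_t=A_t+W_tb_1+\pi_tw+X_tu+\iota.\tag{7}$$

Initially $A_r=P\theta_r-\iota$, $\pi_r=1$, $W_r=X_r=0$ and $\hat h_r=0$.

At time $t$, it computes $z_t$ and $\mu_t$. It then chooses a two-dimensional subspace $E_t\subseteq V^\perp$ containing $QA_t$ and $Qz_t$. In case (C), it is told the projection of $b_1$ onto $E_t$.

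It *estimates* inner products by expanding them bilinearly. A product of two hidden vectors is read from the message. A product of a hidden vector with a vector of $E_t$ is computed using $\hat h_t$ in place of $h$. For $b_1$ in cases (A) and (C), the exact value is available and is used.

For $\theta=\theta_t+sz_t$, define:

- $\hat p=P(A_t+sz_t)$;
- $\hat x$, the estimate of $\langle u,Q\theta\rangle$;
- $\hat\rho\ge1$, where $\hat\rho^2-1$ is the positive part of the estimate of $\|Q\theta\|^2$.

A hat on $\Phi$ means evaluation at $(\hat p,\hat x,\hat\rho)$. Set

$$D(s)=\hat p-\nabla_p\hat\Phi+\hat c\,Q\theta-\hat\Phi_xu,\qquad\hat c=1-\hat\Phi_\rho/\hat\rho\in[1/2,3/2].$$

Without the hats, this expression is $\nabla F(\theta)$.

The simulator now receives three inputs $\tilde\zeta_t$, $\tilde\xi_t$ and $\tilde\omega_t$. The last consists of one vector of $E_t$ for each component of $h$, given in orthonormal coordinates. As probe $i$, the simulator passes to the method its estimate of $\operatorname{avg}_s\langle D(s)+\kappa_ib,z_t\rangle$ plus $\tilde\zeta_t^i$. The method returns $\eta_t$ and $a_t$. Using the hatted quantities at $s=0$, the simulator sets

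$$\begin{aligned}
A_{t+1}&=A_t-\eta_t\big(\hat p-\nabla_p\hat\Phi+\hat c\,QA_t-b_0+\tilde\xi_t\big)+a_t,\\
W_{t+1}&=(1-\eta_t\hat c)W_t+\eta_t,\\
\pi_{t+1}&=(1-\eta_t\hat c)\pi_t,\\
X_{t+1}&=(1-\eta_t\hat c)X_t+\eta_t\hat\Phi_x\mathbf 1[t\notin J],\\
\hat h_{t+1}&=\operatorname{Proj}_{\mathcal H}(\hat h_t+\gamma\tilde\omega_t),\qquad\gamma=\beta d/n\le1/4.
\end{aligned}$$

By induction, $W_t\in[0,2]$, $\pi_t\in[0,1]$ and $|X_t|\le1$. Moreover $W_t\ge\frac23\big(1-\exp(-\frac32\sum_{j=r}^{t-1}\eta_j)\big)$, which gives the stated lower bound on $W_t$.

**Step 2: Coupling with the true run.** Let $e_t$ be the componentwise projection of $h-\hat h_t$ onto $E_t$. Let $\omega_t$ have fresh $\mathcal N(0,\nu^2/d)$ coordinates. Supply the inputs

$$\begin{aligned}
\tilde\omega_t&=\omega_t+e_t,\\
\tilde\zeta_t^i&=\zeta_t^i+(\text{true noiseless probe }i)-(\text{the simulator's estimate}),\\
\tilde\xi_t&=\xi_t+\nabla F(\theta_t)-D(0)-\mathbf 1[t\in J]\hat\Phi_xu.
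\end{aligned}$$

By induction, the simulator reproduces the method's memory and actions, and (7) holds exactly. Each shift is determined before the noise of iteration $t$ is drawn.

**Step 3: The shifts are small.** Projection onto $\mathcal H$ does not increase the distance to $h$. Expanding $\|h-\hat h_{t+1}\|^2$ and summing over $r\le t<r+n$ gives

$$(1-\gamma)\sum\|e_t\|^2\le\frac{\|h\|^2}{2\gamma}-\sum\langle e_t,\omega_t\rangle+\gamma\sum\|\omega_t\|^2.$$

We bound the three terms on the right.

- The first is at most $\beta\nu^2/2$, by (6).
- The second is at most $\frac12\sum\|e_t\|^2+\beta\nu^2$, except with probability $e^{-\beta d}$. This is Markov's inequality for the Gaussian exponential martingale.
- The third is at most $12\beta\nu^2$, except with probability $e^{-cd}$, because the $\omega_t$ have at most $6n$ coordinates in total.

Outside these exceptional events,

$$\sum\|e_t\|^2\le54\beta\nu^2.\tag{8}$$

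Call $E_t$ *good* if $\|\operatorname{Proj}_{E_t}u\|\le\lambda/16$ and $\operatorname{dist}(b_1,E_t)\ge\Gamma/2$. Suppose $E_t$ is good. Take $\theta=\theta_t+sz_t$ and put $y=Q(A_t+sz_t)\in E_t$. Then $\|y+W_tb_1\|\ge W_t\Gamma/2\ge\|W_tb_1\|/4$, so

$$\|y\|\le5\|y+W_tb_1\|\le5(\|Q\theta\|+8)\le C\rho.$$

Write $\bar e=\|e_t\|+1/d$. The estimates of $\langle u,Q\theta\rangle$ and $\|Q\theta\|^2$ have error at most $C\rho\bar e$. Hence $|\hat\rho-\rho|\le C\bar e$.

Replacing $x$ by $\hat x$ at the true $(p,\rho)$ changes $\nabla\Phi$ only if $\rho<2$, and then by at most $C\bar e$. Replacing $(p,\rho)$ by $(\hat p,\hat\rho)$ afterwards costs another $C\bar e$. In addition,

$$\Big|\frac{\Phi_\rho}\rho-\frac{\hat\Phi_\rho}{\hat\rho}\Big|\,\|Q\theta\|\le|\Phi_\rho-\hat\Phi_\rho|+|\rho-\hat\rho|.$$

Thus $\|D(s)-\nabla F(\theta)\|\le C\bar e$, uniformly in $s$.

Estimating $\langle D(s)+\kappa_ib,z_t\rangle$ adds an error of at most $C\|e_t\|$. In case (B) this uses $|\kappa_i|\le1/\alpha$, which is why $h$ contains $b_1/\alpha$.

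On the event (8), the shifts before the first bad $E_t$ therefore have total squared norm at most

$$C\Big(\sum\|e_t\|^2+n/d^2+|J|\Big)\le C\beta\nu^2.$$

After standardizing the Gaussian coordinates, this is at most $C_1\beta d$ for a universal $C_1$.

**Step 4: Bad subspaces are unlikely.** Fix a message and feed the simulator the unshifted noise.

It then never uses $u$, so each $E_t$ is independent of $u$. It uses $b_1$ only in case (C), through at most $d/4$ adaptive linear measurements before choosing any $E_t$ with $t\le r+n$. Given everything it has seen, the component of $b_1$ orthogonal to these measurements and to $E_t$ is a centered Gaussian. This component has variance $\Gamma^2/d$ in each of at least $d/2$ dimensions. By Lemma B.3, $E_t$ is bad with probability at most $e^{-c_1d}$, for a universal $c_1>0$.

Let $\mathcal E$ be the set of values of the frame, $b_0$, $b_1$, the seed and the inputs for which some message produces a bad $E_t$ with $t\le r+n$. Under unshifted noise, $\mathcal E$ has probability at most $(n+1)e^{\beta d-c_1d}$.

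In the coupled run, replace the shifts by zero from the moment their standardized squared norm would exceed $C_1\beta d$. On the event (8), this does not happen before the first bad $E_t$ has been chosen. So if (8) holds and the true run has a bad subspace, the truncated inputs lie in $\mathcal E$. Apply Lemma B.4, with $\mathcal F$ generated by the frame, $b_0$, $b_1$, the seed and the history before iteration $r$. This event has probability at most

$$e^{C_1\beta d/2}\big((n+1)e^{\beta d-c_1d}\big)^{1/2}.$$

Since $n\le d^2$, a small enough $\beta$ makes all the failure probabilities sum to at most $e^{-\beta d/2}$. When every $E_t$ is good, (5) holds with $y_t=QA_t$.

**Step 5: The last claim.** In case (A) with $B_w=1$, suppose $\hat\Phi_x\ne0$ at time $j$. Then $\hat\rho<2$ and $\|\hat p\|\le2\sqrt N+1/2$. The estimate of $\|Q\theta_j\|^2$ is below $3$, and it is at least $\|y_j\|^2-4\|y_j\|-1$. Hence $\|y_j\|\le5$ and $\|Q\theta_j\|\le7$, so $j$ is calm. The recursion for $X_t$ now gives the claim. ∎

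### B.7 Proof of the Lower Bound

*Proof of Theorem 3.1:* Apply Lemma B.8 to all cases, all $r\le d^3$, and all admissible $J\subseteq\{0,\dots,d^3\}$. There are at most $3(d^3+2)^{\beta\nu^2+1}$ choices. Since $d\ge C\nu^2\log d$, all the conclusions hold together with probability at least $0.9$.

Work on this event. Suppose $r=\tau_k<t=\tau_{k+1}\le d^3$. We claim that

$$t-r\ge c\,d\min\{\nu^2,\ \alpha^2\nu^2+G\}.\tag{9}$$

We may assume $t-r\le\beta^3d\nu^2$. Both endpoints are calm and satisfy $\|Q\theta\|\le1/2$. Consequently, every decomposition from $r$ to $t$ has $\|y_t+W_tb_1\|\le2$.

**Changing sign requires SGD steps at calm times.** The coordinate $x_{k+1}$ is negative at time $r$ and at least $\lambda/4$ at time $t$. Case (A) gives $|\langle u,y_t\rangle|\le\lambda/8$, so $|X_t|\ge\lambda/8$. Hence

$$\sum_{j\in[r,t)\setminus J,\ j\text{ calm}}\eta_j\ge\lambda/4\qquad\text{whenever }|J|\le\beta\nu^2.\tag{10}$$

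**The drift must be measured again.** Suppose $\beta^3\alpha^2\nu^2\ge1$ and $t-r\le\beta^3d\alpha^2\nu^2$. In case (B), (10) gives $W_t\ge\lambda/8$. Then (5) gives $\|y_t+W_tb_1\|\ge5/2$, a contradiction. Thus

$$t-r>\beta^3d\alpha^2\nu^2\qquad\text{if }\beta^3\alpha^2\nu^2\ge1.\tag{11}$$

**Short blocks make little progress.** Let $r'<t'\le r'+\lfloor d/8\rfloor$ be calm times. Case (C), started at $r'$, gives $W_{t'}G/2\le7+7+1$. Since $G>60$, it follows that

$$\sum_{j=r'}^{t'-1}\eta_j\le60/G.$$

Divide $[r,t)$ into $I$ consecutive blocks of length $\lfloor d/8\rfloor$, the last possibly shorter. Let $J$ contain the last calm time of each block that has one. If $I\le\beta\nu^2$, then (10) gives $\lambda/4\le60I/G$. So $I\ge\min\{\beta\nu^2,\lambda G/240\}$, and

$$t-r\ge(I-1)\lfloor d/8\rfloor\ge c\,d\min\{\nu^2,G\}.\tag{12}$$

Because $\nu$ and $G$ are large, (12) gives $t-r\ge d$. The inequality in (11) therefore also holds when $\beta^3\alpha^2\nu^2<1$. Together, (11) and (12) prove (9).

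By Lemma B.7, any iterate up to time $d^3$ with gradient norm at most $2\epsilon$ is preceded by $N-1$ such intervals. Undoing the scaling and the factor of four in time, their total length exceeds $cT_\star$.

These events and $\|b\|\le2G$ hold together with probability more than $1/2$. By averaging, some fixed frame and some fixed $b$ with $\|b\|\le2G$ give the required instance. ∎
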